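# Identification of Classical Measurement Error Models Without Side Information: A Corrected Theorem With an Elementary Proof

Claude

*Autonomous unpublished manuscript*

Schennach and Hu (2013) state that the nonparametric classical errors-in-variables model is identified outside one parametric family. That statement is false as printed: there are counterexamples with exponential, linear, and sine regression functions. We prove a corrected theorem under the same assumptions, namely independent centered errors with nonvanishing characteristic functions, a bounded regressor density on an interval, and a continuously differentiable regression function with finitely many critical points, near which the density is continuous and positive. The theorem gives necessary and sufficient conditions for two such models to be observationally equivalent. The monotone exceptions form five families, one of them infinite-dimensional. Nonmonotone exceptions require a bounded regressor. The proof is self-contained and uses only textbook real analysis.

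KEY WORDS: Additive noise; Concentration function; Errors-in-variables; Functional equation.

## 1. INTRODUCTION

Can a regression curve be recovered when both of its coordinates are seen through noise and nothing else is observed? The setting is as follows.

**Model 1.** Observed scalars $x,y$ are generated from unobserved scalars by
$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x .$$

**Assumption 1.** The three unobservables are independent, and both errors are integrable and centered.

Reiersøl (1950) settled the question within the class of linear models. Theorem 1 of Schennach and Hu (2013), henceforth SH, addresses general $g$ under Assumptions 1–6 below. It makes three assertions, in which a *factor* means an independent summand.

- Case 1: the model is identified unless
$$g(x^*)=a+b\ln(e^{cx^*}+d).\tag{1}$$
- Case 2: for $d>0$, identification fails exactly when $\Delta y$ has a Type I extreme value factor and $x^*$ has density
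$$A\exp(-Be^{Cx^*}+CDx^*)(e^{Cx^*}+E)^{-F}.\tag{2}$$
- Case 3: for linear $g$, it fails exactly when $x^*$ is normal and one of the errors has a normal factor.

Our aim was a simpler proof of this theorem. **The printed statement cannot be proved, because each of its cases has a counterexample** (Section 3). We prove a corrected statement instead, with no added hypothesis. It contains the exceptions found by SH and supplies the missing ones.

Two ideas in the proof are due to SH. One is to compare a model with errors only in $x$ to a model with errors only in $y$. The other is to take a mixed logarithmic derivative twice. We use none of their lemmas.

The reduced problem has its own literature, and we claim no novelty for the distributions that solve it. Following Hoyer et al. (2009), Zhang and Hyvärinen (2009) treat it assuming three derivatives and an everywhere positive noise density. Their list corresponds to families (i)–(iii) below. Family (iv) contains the independence properties of Matsumoto–Yor type classified, under smoothness conditions, by Koudou and Vallois (2012). Gyotoku (2026) generalizes their maps using web geometry. Such problems also belong to the theory of conditionally specified distributions (Arnold, Castillo, and Sarabia 1999).

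For Model 1 itself, Gassiat, Le Corff, and Lehéricy (2022) prove identification up to translation by complex analysis. They require tails lighter than normal and a local injectivity condition. Here no tail condition is placed on $x^*$ or $g(x^*)$.

## 2. IDENTIFICATION RESULT

The remaining assumptions are those of SH, with their numbering.

**Assumption 2.** The characteristic functions of $\Delta x$ and $\Delta y$ have no real zeros.

**Assumption 3.** The characteristic functions of $x^*$ and $g(x^*)$ are each nonzero on a dense set.

Our proof does not use Assumption 3, but our counterexamples satisfy it.

**Assumption 4.** The regressor $x^*$ has a bounded density $f$. Its support is an interval, with interior $I$.

**Assumption 5.** The function $g$ is $C^1$ on $I$.

**Assumption 6.** The derivative $g'$ has finitely many zeros, and $f$ is continuous and positive near each.

Tildes mark a second model. Two models are *distinct* if they differ in $g$ or in the law of an unobservable. They are *equivalent* if they give $(x,y)$ the same law. A model is *identified* if no distinct model satisfying the assumptions is equivalent to it.

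**Definition 1.** A probability density on the plane is *exceptional* if, after an invertible affine change of each coordinate separately, it is proportional to one of the following:

- (i) $\exp(-x^2-y^2+cxy)$, with $c\ne0$;
- (ii) $\exp(\alpha x+\beta y-c_1e^x-c_2e^y-e^{x+y})$, with $c_1,c_2\ge0$;
- (iii) $e^{\alpha x+\beta y}(c_0+c_1e^x+c_2e^y+c_3e^{x+y})^\gamma$, with all $c_i\ge0$ and $c_0c_3\ne c_1c_2$;
- (iv) $e^{\alpha x+\beta y}\,|\Pi(x,y)|^\gamma\,1\{x<x_+,\ y<\Gamma(x)\}$;
- (v) $e^{\alpha x+\beta y}\,1\{x<x_+,\ y<\Gamma(x)\}$.

Here $\Gamma$ is a decreasing bijection from $(-\infty,x_+)$ onto $(-\infty,y_+)$, with $x_+,y_+\le\infty$. In (iv), the function
$$\Pi(x,y)=c_0+c_1\xi(x)+c_2\zeta(y)+c_3\xi(x)\zeta(y)\tag{3}$$
vanishes on the graph of $\Gamma$, and each of $\xi,\zeta$ is the identity or the exponential function.

In the theorem, each auxiliary variable is independent of the model variables with which it is combined.

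**Theorem 1.** Let two distinct models satisfy Assumptions 1–6.

1. Suppose that at least one of $g,\tilde g$ is monotone. The models are equivalent iff, possibly after exchanging them, there are random variables $S,T$ such that
$$\Delta\tilde x\overset d=\Delta x+S,\qquad \Delta y\overset d=\Delta\tilde y+T,$$
and the vectors $(x^*,\,g(x^*)+T)$ and $(\tilde x^*+S,\,\tilde g(\tilde x^*))$ have the same exceptional density. Both functions are then monotone.

2. Suppose that neither is monotone. The models are equivalent iff $\Delta y\overset d=\Delta\tilde y$ and there are random variables $N,\tilde N$, each with finitely many values, such that
$$\Delta x+\tilde N\overset d=\Delta\tilde x+N,\qquad (x^*+N,\,g(x^*))\overset d=(\tilde x^*+\tilde N,\,\tilde g(\tilde x^*)).$$
Both regressors then have bounded support.

In part 1, conditioning on the first coordinate gives $g$ up to an additive constant:

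| Family | (i) | (ii) | (iii) | (iv), (v) |
|---|---|---|---|---|
| $g(x)$ | $cx/2$ | $-\ln(e^x+c_2)$ | $\ln\dfrac{c_0+c_1e^x}{c_2+c_3e^x}$ | $\Gamma(x)$ |

All of these are monotone. Conditioning on the second coordinate gives $\tilde g^{-1}$ in the same way.

Family (i) is the normal exception. In family (ii), $f\propto\exp(\alpha x-c_1e^x)(e^x+c_2)^{-\beta}$, and a translate of $T$ has density proportional to $\exp(\beta w-e^w)$. This recovers (1), (2), and the extreme value factor, together with the ties among their constants. Families (iii)–(v) and part 2 contain the exceptions that SH omit.

**Corollary 1.** Under Assumptions 1–6, each of the following implies identification.

- (a) $g$ is not monotone and the support of $x^*$ is unbounded.
- (b) $g$ is monotone; neither $f$ nor $f/|g'|$ has the form $Ce^{\alpha x+\beta g(x)}$; and no nonzero function (3) vanishes on the graph of $g$, where each of $\xi,\zeta$ may be $t\mapsto t$ or any $t\mapsto e^{ct}$ with $c\neq0$.
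- (c) $g$ is linear, and $x^*$ is neither normal nor an affine function of the logarithm of a gamma variable.

*Proof.* Part (a) is immediate. For (b), both graphs satisfy a relation (3) in families (i)–(iv). In family (v), $f\propto e^{\alpha x+\beta g}$ and $\tilde f\propto|\tilde g'|e^{\alpha x+\beta\tilde g}$. For (c), the linear members of (i) and (ii) have the two excluded regressor laws. In (iii)–(v), if either function is linear, then both are linear with the same slope, which Section A.4 rules out. ∎

The proof of Theorem 1, given in full in the Appendix, has three steps.

1. We pair independent copies of the two regressors and apply Bayes' rule. This gives one inequality, valid with or without monotonicity.
2. If neither function is monotone, the inequality produces $N$ and $\tilde N$.
3. Otherwise it produces $S$ and $T$. One smoothness lemma, applied twice, determines their densities, and the joint density can then be read off.

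## 3. COUNTEREXAMPLES TO THE PRINTED STATEMENT

Let $\varepsilon_1,\varepsilon_2$ be independent standard exponential variables. Then $G=\varepsilon_1+\varepsilon_2$ and $V=\varepsilon_1/G$ are independent, and $V$ is uniform on $(0,1)$ (see Lukacs 1955).

**Example 1 (Case 1, exponential function).** Let $x=\ln\varepsilon_1$ and $y=G$. Both rows below generate these observables.

| $x^*$ | $\Delta x$ | $g(t)$ | $\Delta y$ |
|---|---|---|---|
| $\ln\varepsilon_1$ | $0$ | $e^t+1$ | $\varepsilon_2-1$ |
| $\ln G-1$ | $\ln V+1$ | $e^{t+1}$ | $0$ |

Neither function has the form (1), since a function of that form on $\mathbb R$ has a bounded derivative. The proof outline in SH argues that a jump in an error density reveals the shape of the curve. Here it does so, but it leaves the position of the curve undetermined.

**Example 2 (Case 1, sine function).** Let $N$, independent of $V$, equal $2\pi$ with probability $1/4$ and $0$ otherwise. Let $x=2\pi V+N$ and $y=\sin x$. One model has $x^*=x$, $g=\sin$, and no errors. Another has $\tilde x^*=2\pi V+\pi/2$, $\tilde g=-\cos$, $\Delta\tilde x=N-\pi/2$, and $\Delta\tilde y=0$.

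**Example 3 (Case 2).** Let $(x,y)$ have density (v) with $\alpha=1$, $\beta=2$, and $\Gamma(t)=-\ln(e^t+1)$. Then $\Gamma(x)-y$ is exponential and independent of $x$, while $\Gamma^{-1}(y)-x$ is exponential and independent of $y$. So $g=\Gamma-\frac12$ and $\tilde g=\Gamma(\cdot+1)$ both fit. The first has the form (1) with $d>0$. Its error $\Delta y$ is bounded above and therefore has no extreme value factor.

**Example 4 (Case 3).** Let $x=\ln\varepsilon_1-\ln\varepsilon_2$ and $y=\ln\varepsilon_1$. After centering the error, this is a linear model with a nonnormal regressor. But also $y=-\ln(1+e^{-x})+\ln G$, and $G$ is independent of $x$. This is an instance of Situation II of Zhang and Hyvärinen (2009).

Assumptions 1 and 4–6 hold by inspection. In Examples 1, 3, and 4, the relevant characteristic functions are products and quotients of gamma functions and other zero-free factors. In Example 2, $|Ee^{isN}|\ge\frac12$, and Assumption 3 holds because the variables are bounded. Adding independent centered normal noise to $x$ and $y$ makes all errors nondegenerate in Examples 1, 2, and 4.

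## 4. CONCLUSION

Under Assumptions 1–6, identification without side information fails only in special configurations, as SH argued. The exceptions are not, however, confined to a parametric family of regression functions. Family (v) allows an infinite-dimensional class of monotone curves, each paired with particular regressor laws and an exponential error factor. Conditions for identification must therefore involve the distributions as well as the curve.

## APPENDIX: PROOF OF THEOREM 1

### A.1 Two Cones of Measures

From now on $x,y$ are coordinates in the plane. Measures are finite and positive, hats denote Fourier transforms, and $\delta$ is the unit mass at $0$. Let $\mu$ be the law of $(x^*,g(x^*))$, let $\phi=\hat\mu$, and put
$$p(s)=\frac{Ee^{is\Delta\tilde x}}{Ee^{is\Delta x}},\qquad q(t)=\frac{Ee^{it\Delta y}}{Ee^{it\Delta\tilde y}}.$$
Equivalence means
$$q(t)\phi(s,t)=p(s)\tilde\phi(s,t).\tag{A.1}$$
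Exchanging the models inverts $p$ and $q$. Since the errors are centered, $p(s)=e^{ics}$ forces $p=1$, and likewise for $q$. Equivalent models with $p=q=1$ coincide.

The conditions in either part of the theorem give (A.1) on taking Fourier transforms. In part 2 one cancels the characteristic function of $N$, whose zeros are isolated. It remains to prove necessity, so assume (A.1).

Let $\mathcal P$ be the set of measures $\theta$ on $\mathbb R$ such that $p\hat\theta$ is the transform of a measure $\theta^\dagger$. Define $\mathcal Q$ in the same way from $q$. It contains the law of $\Delta\tilde y$.

Both cones are closed under translations and mixtures. They are also closed under vague limits of bounded mass. Indeed, the defining relation is $\theta*\mathrm{law}(\Delta\tilde x)=\theta^\dagger*\mathrm{law}(\Delta x)$, and convolution with a fixed law preserves such limits.

The *horizontal slices* of a planar measure $\theta_y(dx)\,dy$ are the measures $\theta_y$. Vertical slices are defined similarly.

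**Lemma 1.** If $\eta\in\mathcal Q$, almost every horizontal slice of $\tilde\mu*(\delta\otimes\eta)$ is in $\mathcal P$. If $\theta\in\mathcal P$, almost every vertical slice of $\mu*(\theta\otimes\delta)$ is in $\mathcal Q$, and its partner is the corresponding slice of $\tilde\mu*(\theta^\dagger\otimes\delta)$.

*Proof.* By (A.1), $p\tilde\phi\hat\eta=\phi\,\widehat{\eta^\dagger}$. Apply uniqueness of the Fourier transform in $t$ for each rational $s$, and then continuity in $s$. The second claim is symmetric. ∎

We also need the following fact about a probability density $F$:
$$F\le F*\nu\ \text{ and }\ \nu\text{ has mass at most }1\quad\Longrightarrow\quad\nu=\delta.\tag{A.2}$$
Comparing masses gives $F=F*\nu$. Hence $\hat\nu=1$ near $0$, which forces $\nu=\delta$.

### A.2 The Main Inequality

Take $x^*$ and $\tilde x^*$ independent. Split $\tilde I$ at the turning points of $\tilde g$ into open intervals $\tilde I_j$, called *branches*. Let $h_j$ be the inverse of $\tilde g$ on $\tilde I_j$. Let $m_j$ be the density of $\tilde g(\tilde x^*)$ on the event $\tilde x^*\in\tilde I_j$, and let $m=\sum m_j$. The vector $(x^*+\tilde x^*,\tilde g(\tilde x^*))$ has density
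$$D=\sum_jD_j,\qquad D_j(x,y)=m_j(y)f(x-h_j(y)).$$
Put $L_j(x,y)=|g'(x-h_j(y))\,h_j'(y)|$. It is defined and continuous on an open set $O_j$ that carries $D_j$. Below, $D*\eta$ denotes convolution in $y$.

**Lemma 2.** There are $\sigma\ge0$ and $\eta\in\mathcal Q$ of mass at most 1 such that, for every $j$,
$$D_j\le L_j^\sigma\,(D*\eta)\quad\text{a.e. on }O_j.$$

*Proof.* Let $M(r)$ be the supremum of $\eta([-r,r])$ over probability measures in $\mathcal Q$. This function is positive and nondecreasing, and $M(2r)\le2M(r)$ by translation invariance.

We first find $r_n\to0$ and $\sigma\geq0$ with
$$\limsup_n M(Lr_n)/M(r_n)\le L^\sigma\quad\text{for all }L>0.\tag{A.3}$$
This is the device of Pólya peaks (see Drasin and Shea 1972), and here is a direct construction. Put $\psi(t)=\ln M(e^{-t})\le0$, so that $0\le\psi(t)-\psi(t+1)\le2$. Choose $t_n$ at which $\psi(t)-(t-n^2)^2/n$ is within $1/n$ of its supremum. With $\sigma_n=2(n^2-t_n)/n$,
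$$\psi(t_n+s)-\psi(t_n)\le-\sigma_ns+(s^2+1)/n\quad\text{for all }s.$$
Taking $s=\pm1$ gives $-2/n\le\sigma_n\le2+2/n$. Hence $t_n\to\infty$, and $\sigma_n\to\sigma\ge0$ along a subsequence. Then $r_n=e^{-t_n}$ satisfies (A.3).

Choose probability measures $\eta_n\in\mathcal Q$ with $a_n=\eta_n([-r_n,r_n])\sim M(r_n)$. Along a subsequence, $\eta_n\to\eta\in\mathcal Q$ vaguely. Let $\eta_n^\circ$ be $\eta_n$ conditioned on $[-r_n,r_n]$.

Draw $z\sim\eta_n$ independently of the regressors, and condition on
$$(x^*+\tilde x^*,\ \tilde g(\tilde x^*)+z)=(x,y).$$
By the two halves of Lemma 1 in turn, the conditional law of $g(x^*)$ lies in $\mathcal Q$ almost surely. By Bayes' rule, the event $\{|z|\le r_n,\ \tilde x^*\in\tilde I_j\}$ has conditional probability $a_n(D_j*\eta_n^\circ)/(D*\eta_n)$.

On that event, $g(x^*)=g(x-h_j(y-z))$. If $(x,y)$ lies in a fixed compact subset of $\{L_j<L\}$ and $n$ is large, this value is within $Lr_n$ of $g(x-h_j(y))$. By the definition of $M$,
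$$a_n\,(D_j*\eta_n^\circ)\le M(Lr_n)\,(D*\eta_n)$$
a.e. on that compact set. Divide by $M(r_n)$ and take vague limits. This gives $D_j\le L^\sigma(D*\eta)$ a.e. on $\{L_j<L\}$. Now let $L$ range over the positive rationals. ∎

**Lemma 3.** If $g$ has a critical point, then for some $\eta\in\mathcal Q$ of mass at most 1,
$$D_j\le D*\eta\quad\text{a.e., for every }j.\tag{A.4}$$
If both functions are monotone, the same holds, possibly after exchanging the models.

*Proof.* We have $D*\eta\le\|f\|_\infty(m*\eta)(y)$. Fix a typical $y$ with $m_j(y)>0$ and $(m*\eta)(y)<\infty$, and let $x-h_j(y)$ approach the critical point. Then $L_j\to0$, while $D_j$ stays bounded away from zero by Assumption 6. Hence $\sigma=0$.

If both functions are monotone, put $L=|g'(x^*)/\tilde g'(\tilde x^*)|$. Integrating Lemma 2 gives $EL^{-\sigma}\le1$. Exchanging the models gives $EL^{\tilde\sigma}\le1$ for some $\tilde\sigma\ge0$. If either exponent is zero, we are done. Otherwise
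$$\frac{L^{-\sigma}-1}{\sigma}+\frac{L^{\tilde\sigma}-1}{\tilde\sigma}\ \ge\ -\ln L+\ln L=0,$$
with equality only at $L=1$. The left side has mean at most $0$, so $L=1$ a.s., and (A.4) follows. ∎

### A.3 Neither Function Is Monotone

Both functions have critical points, so (A.4) holds for either ordering of the models.

*The cone $\mathcal P$ has a nonzero member with finite support.* Let $\theta_y\in\mathcal P$ be the horizontal slices of $\tilde\mu*(\delta\otimes\eta)$, and let $\theta_y^j$ be $\theta_y$ translated by $-h_j(y)$. Then (A.4) reads
$$m_j(y)\,f\le f*\theta^j_y.$$
Choose $j$ and an interval $J_\rho\subset\tilde g(\tilde I_j)$ of length at most $\rho$ to maximize $H_\rho=\int_{J_\rho}m_j$. Since $\tilde g$ has a critical point, Assumption 6 gives $H_\rho/\rho\to\infty$ as $\rho\to0$. Put
$$\vartheta_\rho=H_\rho^{-1}\int_{J_\rho}\theta_y^j\,dy\in\mathcal P .$$
Then $f\le f*\vartheta_\rho$. Branch $i$ contributes mass $H_\rho^{-1}\int_{J_\rho}m_i*\eta$, which is at most 1 by maximality.

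Along a sequence $\rho\to0$, the index $j$ is fixed, the interval $h_j(J_\rho)$ shrinks to a point $x_\infty\in[-\infty,\infty]$, and $\vartheta_\rho\to\vartheta\in\mathcal P$ vaguely. Since $f\le f*\vartheta$, the limit is nonzero.

- If $x_\infty$ is infinite, the translation carries every other branch to infinity. So $\vartheta$ has mass at most 1, and $\vartheta=\delta$ by (A.2).
- If $x_\infty$ is finite, take a compact $C\subset\tilde I$ free of critical points. Then $\int_{J_\rho}\theta_y(C)\,dy=O(\rho)=o(H_\rho)$. So $\vartheta$ is carried by the critical points of $\tilde g$ and the endpoints of $\tilde I$, translated by $-x_\infty$.

*Its partner has finite support.* By symmetry there is a nonzero, finitely supported $\nu$ such that $\hat\nu/p$ is the transform of a measure $\nu_1$. Then $\vartheta^\dagger*\nu_1=\vartheta*\nu$, which proves the claim.

*The ratio $q$ equals 1.* The vertical slices in Lemma 1 now provide a nonzero $\lambda\in\mathcal Q$ such that $\lambda$ and $\lambda^\dagger$ have finite support. By (A.1),
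$$\mu*(\vartheta\otimes\lambda^\dagger)=\tilde\mu*(\vartheta^\dagger\otimes\lambda).\tag{A.5}$$
To detect horizontal tangents of a planar measure $\pi$, define
$$F_\pi(x,y)=\lim_{\epsilon\downarrow0}\ \limsup_{r\downarrow0}\ r^{-1}\pi\big([x-r,x+r]\times[y-\epsilon r,y+\epsilon r]\big).$$
The function $F_\mu$ is bounded and is positive at the critical points of the graph. It vanishes elsewhere, except possibly at the two ends of the graph. So it is nonzero on a nonempty finite set with distinct abscissas.

The left side of (A.5) is a finite positive combination of translates of $\mu$. Consider the rightmost vertical line on which its $F$ is not identically zero. At each point of that line, at most one translate contributes. So the values of $F$ along the line are proportional to the masses of a translate of $\lambda^\dagger$.

The right side gives a translate of $\lambda$ in the same way. The two measures have equal mass, so $\lambda^\dagger$ is a translate of $\lambda$. As $\hat\lambda$ has isolated zeros, $q=1$. The identities of part 2 follow, with $N\sim\vartheta$ and $\tilde N\sim\vartheta^\dagger$ after normalization.

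*The supports are bounded.* Suppose that $I$ is unbounded, say above. Take horizontal slices of $\mu*(\vartheta\otimes\delta)=\tilde\mu*(\vartheta^\dagger\otimes\delta)$. On each side, a branch contributes at most one weighted translate of $\vartheta$ or $\vartheta^\dagger$. All but the last branch contribute to the left of a fixed point.

Choose a level at which the last branch of $g$ contributes far to the right of that point. Comparing the two sides shows that $\vartheta^\dagger$ is a translate of $\vartheta$. Then $p=1$ and the models coincide, a contradiction. The same applies to $\tilde I$. This proves part 2.

### A.4 One Function Is Monotone: Densities

Label the models so that $\tilde g$ is monotone and (A.4) holds, as Lemma 3 permits. There is only one branch, so $\eta=\delta$ by (A.2). Lemma 1 then gives $\delta\in\mathcal P$. Thus $p$ and $q$ are the characteristic functions of variables $S$ and $T$, which gives the two error identities.

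Write $h=\tilde g^{-1}$ and $J=\tilde g(\tilde I)$. By (A.1), the two vectors in part 1 have a common law. We may therefore take $(\bar x,\bar y)$ with this law, whose marginal densities are $f$ and $m$, and write
$$T=\bar y-g(\bar x)\ \text{ independent of }\bar x,\qquad S=\bar x-h(\bar y)\ \text{ independent of }\bar y.$$
If $S$ were constant, $T$ would be a function of $\bar x$ and hence constant, and the models would coincide. So $S$ is not constant.

Put $w=y-g(x)$ and $u=x-h(y)$. A point of $I\times J$ lies in the joint support iff $w\in\operatorname{supp}T$, and also iff $u\in\operatorname{supp}S$. Call a point of $I\times J$ *regular* if $g'(x)$ and $\tilde g'(h(y))$ are nonzero and unequal. Near such a point, any two of $x,y,u,w$ are $C^1$ coordinates. Call $w_0\in\operatorname{supp}T$ *tangent* if, for some $u_0$, we have $I=\tilde I+u_0$ and $g+w_0=\tilde g(\cdot-u_0)$.

*If $w_0\in\operatorname{supp}T$ is not tangent, the curve $w=w_0$ contains a regular point.* We have $g(I)+w_0\subset\bar J$, and $g(x)+w_0\in J$ whenever $g'(x)\ne0$. Extend $h$ continuously to $\bar J$, allowing infinite values. If there is no regular point, the continuous function $x-h(g(x)+w_0)$ has derivative zero off a finite set. So it is a constant $u_0$.

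Then $g$ is injective, $I-u_0\subset\tilde I$, and $g+w_0=\tilde g(\cdot-u_0)$. Since $u_0\in\operatorname{supp}S$, we also have $\tilde I+u_0\subset I$. So $w_0$ is tangent.

*If $w_0$ is tangent, then $T<w_0$ a.s. or $T>w_0$ a.s.* We have
$$S-u_0=(\bar x-u_0)-h(\bar y),\qquad T-w_0=\tilde g(h(\bar y))-\tilde g(\bar x-u_0).$$
So the sign of $S-u_0$ is a function of $T$ as well as of $S$. Conditioning on it changes neither marginal law of $(\bar x,\bar y)$. It therefore leaves the mean of $\arctan(\bar x-u_0)-\arctan h(\bar y)$ unchanged, and so it must equal the sign of that mean. This constant sign is not zero, because $S$ is not constant.

Thus tangent values are endpoints of the convex hull of $\operatorname{supp}T$ and carry no mass. In particular, regular points exist.

*Both $S$ and $T$ have densities.* Let $Z_S,Z_T$ be Lebesgue-null Borel sets carrying their singular parts. Each of the events $\{S\in Z_S\}$ and $\{T\in Z_T\}$ carries exactly the singular part of the joint law, so they agree a.s. If they had positive probability, some nontangent $w_0\in\operatorname{supp}T$ would satisfy $\bar x-h(g(\bar x)+w_0)\in Z_S$ a.s. This is impossible, since that map is a diffeomorphism near a regular point.

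Let $k$ and $\ell$ be the densities of $S$ and $T$. The joint density is
$$\kappa(x,y)=f(x)\ell(w)=m(y)k(u)\quad\text{a.e. on }I\times J.\tag{A.6}$$

*Continuity and positivity.* The density $f=\tilde f*k$ is continuous because $\tilde f$ is bounded. Let $(x_0,y_0)$ be a regular point of the support, and let $v\ge0$ be a narrow continuous bump at $x_0$. Then
$$m(y)\int v(x)k(x-h(y))\,dx=\int v(x)f(x)\ell(y-g(x))\,dx.$$
The right side is the convolution of $\ell$ with a bounded function, so it is continuous. The integral on the left is continuous and is positive at $y_0$. So $m$ has a continuous version near $y_0$.

The sets $\{f>0\}$ and $\{m>0\}$ are locally open and dense. By moving the point slightly along its $w$-curve or its $u$-curve, whichever we wish, we can arrange $f(x_0)m(y_0)>0$. Then (A.6) says that $k(u)$ equals $\ell(w)$ times a positive continuous function of $(u,w)$, a.e. nearby. By Fubini's theorem, $k$ and $\ell$ have positive continuous versions there. We can now take logarithms in (A.6).

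### A.5 Smoothness

**Lemma 4.** Suppose that continuous functions satisfy
$$A(w)+a(x)=B(u)+b(y)$$
near a regular point. Then $A$ and $B$ are $C^2$ nearby, and
$$g'(x)A''(w)=h'(y)B''(u).\tag{A.7}$$

*Proof.* Work in a box around the point on which $(u,w)$ are coordinates and $g',h'$ do not vanish. Denote the point's coordinates by $x_0,y_0,u_0,w_0$. Choose compact intervals $I_0,J_0$ around $x_0,y_0$ so small that, within the box, the curve $u=u_0$ passes over all of $I_0$ and the curve $w=w_0$ reaches every level in $J_0$. Then choose compact intervals $U_0,W_0$ around $u_0,w_0$ such that $U_0\times W_0$ corresponds to a subset of $I_0\times J_0$.

Let $\omega_a,\omega_b,\omega_A,\omega_B$ be the moduli of continuity on these four intervals. Holding $u$ or $w$ fixed in the equation gives
$$\omega_A+\omega_B\le C(\omega_a+\omega_b).$$

Given $x_1\in I_0$, average the equation over $y$ against a narrow smooth density $v$ centered where $x_1-h(y)=u_0$. For $x$ near $x_1$, this gives
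$$a(x)=(B*\chi)(x)-\int A(w)v(w+g(x))\,dw+\text{const},\tag{A.8}$$
where $\chi$ is the density of the image of $v$ under $h$. The convolution involves $B$ only inside $U_0$, and the integral is $C^1$ in $x$.

Write $\chi$ as a smooth function plus a function of $L^1$ norm below $\epsilon$, both narrowly supported. By compactness of $I_0$, we get $\omega_a(d)\le\epsilon\,\omega_B(d)+C_\epsilon d$ for small $d$. Symmetrically, $\omega_b(d)\le\epsilon\,\omega_A(d)+C_\epsilon d$. Taking $\epsilon=1/(2C)$ shows that $A$ and $B$ are Lipschitz.

Now $B*\chi$ is $C^1$, so $a$ is $C^1$ by (A.8). The same holds for $b$, and hence for $A$ and $B$. Differentiating in $x$ gives
$$B'(u)=a'(x)-g'(x)A'(w).\tag{A.9}$$

Suppose that $A'$ has an interior local extremum at $w_1$. At each point $(u,w_1)$, vary $y$ with $x$ fixed. By (A.9), $B'$ has a local extremum of one fixed type at every interior $u$. A continuous function with this property is constant, and then $A'$ is constant too. If $A'$ has no interior local extremum, it is monotone.

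In either case $A'$ is differentiable at some interior $w_1$. The same variation in (A.9) gives $B''(u)=g'(x)A''(w_1)/h'(y)$ for every $u$, and this is continuous in $u$. Applying it once more at a general point gives (A.7) and the continuity of $A''$. ∎

Apply the lemma to $A=\ln\ell$ and $B=\ln k$. By (A.7), either both are locally affine or both second derivatives are locally nonzero. In the second case, taking logarithms in (A.7) shows that $\ln|A''|$ and $\ln|B''|$ also satisfy the hypothesis of the lemma. Dividing the two instances of (A.7) gives
$$\frac{(\ln|A''|)''}{A''}(w)=\frac{(\ln|B''|)''}{B''}(u).$$
Both sides therefore equal a constant $K$.

Put $R=|A''|^{-1/2}$. The last equation says that $RR''-R'^2$ is constant. Differentiating shows that $R''/R$ is constant, so $R$ is the restriction of an entire function. Moreover,
$$\ln R\ \text{ is affine if }K=0,\qquad A=\gamma\ln R+\text{affine}\ \text{ if }K\ne0,\tag{A.10}$$
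where $\gamma=-2/K$. The same holds for $B$ and $\tilde R=|B''|^{-1/2}$, with the same $K$. In every case, $A$ and $B$ are locally analytic.

### A.6 The Joint Density

We have shown that $\ell$ is positive and analytic near every nontangent point of $\operatorname{supp}T$. Every boundary point of the support is therefore tangent. So the support is an interval, and $A$ is analytic on its interior $W$.

The joint support is the closure of the connected open set $\Omega=\{x\in I,\ w\in W\}\subset I\times J$. Let $U$ be the open interval of values of $u$ on $\Omega$.

Each curve $u=u_0$ with $u_0\in U$ also contains a regular point. Otherwise $\tilde g-g(\cdot+u_0)$ would be a constant $w_0\in W$ on $\tilde I$. Then $J\subset g(I)+w_0$ and $g(I)+W\subset J$, which forces $J=\mathbb R$. So $g$ would be unbounded at both ends of $\tilde I+u_0$, and that interval would be all of $I$. This would make the interior point $w_0$ tangent, which is impossible.

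Hence $B$ is analytic on $U$, and the conclusions of Section A.5 extend to all of $W$ and $U$. By (A.6), $f$ and $m$ have positive continuous versions on $I$ and $J$. Taking mixed differences of $\ln\kappa$ gives (A.7) throughout $\Omega$, wherever $h'$ exists.

We use one elementary observation, familiar from the theory of conditionally specified distributions. If a function on $\Omega$ is affine in $\xi(x)$ for each $y$ and affine in $\zeta(y)$ for each $x$, then it has the form (3). This is clear on a box and extends by connectedness.

**$W$ cannot be bounded.** Both endpoints would be tangent. Then $g(x+d)=g(x)+e$ and $h(y+e)=h(y)+d$ on $\mathbb R$, for some nonzero $d,e$. By (A.6),
$$f(x+d)/f(x)=m(y+e)/m(y)\quad\text{on }\Omega.$$
This ratio is locally constant and hence constant, which no probability density $f$ allows.

**Suppose $W=\mathbb R$.** Then $\Omega=I\times\mathbb R$, and $I=h(y)+U$ for every $y$. So $I=U=\mathbb R$. Integrability of $\ell$ rules out an affine $A$.

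If $K\ne0$, then $R$ is positive on $\mathbb R$ and $\ln R$ is not affine. So $R$ is a multiple of a translated and rescaled hyperbolic cosine, and so is $\tilde R$. After rescaling the coordinates,
$$\ell\propto e^{\beta w}(1+ce^w)^\gamma,\qquad k\propto e^{\alpha u}(1+c'e^u)^\gamma.$$
The observation applies to $(\kappa e^{-\alpha x-\beta y})^{1/\gamma}$ and gives (iii). Positivity gives $c_i\ge0$, and $c_0c_3\ne c_1c_2$ because $g$ is not constant.

If $K=0$, then $|A''|$ is constant or exponential, and $A''<0$ by integrability. After an affine change of $y$, the function $\ln\kappa-A_0(y)$ is affine in $\zeta(y)$, where $(A_0,\zeta)$ is $(-y^2,y)$ or $(\beta y,e^y)$. Define $(B_0,\xi)$ likewise for $x$. Then $\ln\kappa-A_0-B_0$ has the form (3), with $c_3\neq0$ because $g$ is not constant.

If $\zeta$ is exponential, its coefficient $c_2+c_3\xi(x)$ must be negative for every real $x$. So $\xi$ is exponential, $c_3<0$, and $c_2\le0$. The same holds with the coordinates exchanged. After a translation, we obtain (i) or (ii).

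**Suppose $W$ is a half-line.** Its endpoint $w_0$ is tangent. Reflect the coordinates so that $W=(-\infty,w_0)$ and the bijection $\Gamma=g+w_0=\tilde g(\cdot-u_0)$ from $I$ onto $J$ is decreasing. Then $\Omega=\{x\in I,\ y<\Gamma(x)\}$, so $J$ is unbounded below. The horizontal sections $(\inf I,\Gamma^{-1}(y))$ are translates of one another. So $I$ is unbounded below, and $U=(-\infty,u_0)$.

If $A$ and $B$ are affine, then $\ln\kappa$ has constant partial derivatives on $\Omega$. This is (v).

Otherwise, let $y\uparrow\Gamma(x)$ in (A.7). This gives
$$R(w_0)=|g'(x)|\,\tilde R(u_0)\quad\text{for all }x\in I.$$
The slope $g'$ is not constant, since regular points exist. Hence $R(w_0)=\tilde R(u_0)=0$, and $K\ne0$ by (A.10). As $R$ is positive on a half-line and $R''/R$ is constant, $R$ is proportional to $w_0-w$ or to $\sinh c(w_0-w)$. The same holds for $\tilde R$. After rescaling,
$$\ell\propto e^{\beta w}(\zeta(w_0)-\zeta(w))^\gamma,\qquad k\propto e^{\alpha u}(\xi(u_0)-\xi(u))^\gamma,$$
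where each of $\xi,\zeta$ is the identity or the exponential function. By the observation, $(\kappa e^{-\alpha x-\beta y})^{1/\gamma}$ has the form (3), and it vanishes on the graph of $\Gamma$. This is (iv), and the proof is complete. ∎

## REFERENCES

Arnold, B. C., Castillo, E., and Sarabia, J. M. (1999), *Conditional Specification of Statistical Models*, New York: Springer.

Drasin, D., and Shea, D. F. (1972), "Pólya Peaks and the Oscillation of Positive Functions," *Proceedings of the American Mathematical Society*, 34, 403–411.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022), "Deconvolution With Unknown Noise Distribution Is Possible for Multivariate Signals," *The Annals of Statistics*, 50, 303–323.

Gyotoku, Y. (2026), "The Independence-Preserving Property and Planar Web Geometry," arXiv:2607.20646.

Hoyer, P. O., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. (2009), "Nonlinear Causal Discovery With Additive Noise Models," *Advances in Neural Information Processing Systems*, 21, 689–696.

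Koudou, A. E., and Vallois, P. (2012), "Independence Properties of the Matsumoto–Yor Type," *Bernoulli*, 18, 119–136.

Lukacs, E. (1955), "A Characterization of the Gamma Distribution," *The Annals of Mathematical Statistics*, 26, 319–324.

Reiersøl, O. (1950), "Identifiability of a Linear Relation Between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

Schennach, S. M., and Hu, Y. (2013), "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

Zhang, K., and Hyvärinen, A. (2009), "On the Identifiability of the Post-Nonlinear Causal Model," *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*, arXiv:1205.2599.
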